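# On the number of scenarios needed in stochastic bilevel traffic design: Stability, discretization and the limits of joint upper-level constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tolls and capacities are usually chosen by solving a bilevel model on a finite sample of traffic scenarios. We determine how large the sample must be when the model has joint upper-level constraints. We assume bounded data, random inelastic demands, and separable link travel times of bounded elasticity. Equilibria need not be unique, in which case ties are resolved in the designer's favour. The objective and the constraints may involve expected Lipschitz functions of the design and the origin–destination costs, and Lipschitz functions of the *mean* tolled flows.

For $n$ design parameters, $O(n\varepsilon^{-2}\log(1/\varepsilon))$ scenarios suffice for an $\varepsilon$-feasible, globally $\varepsilon$-optimal design, at a fixed confidence level and number of constraints. The bound involves neither the network, nor the distribution, nor any modulus of monotonicity. We prove a matching lower bound for two or more tolls in the Euclidean norm. Sample average approximation alone has no such guarantee, but one further convex program repairs its solution. We also prove stability under perturbations of the distribution, with the sharp Hölder exponent $1/2$. The restriction to mean flows is necessary: with two or more tolls and constraints on mean flows, a smooth objective that is not affine in the scenario flows admits no network-independent sample size. Chance constraints on total travel time can nevertheless be handled, up to a small margin, when flows are unconstrained.

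**Keywords:** traffic equilibrium, stochastic mathematical program with equilibrium constraints, network design, joint upper-level constraints, solution stability, sample average approximation, sample complexity.

## 1 Introduction and motivation

### 1.1 Motivation

Patriksson (2008) formulated network design under uncertainty as a stochastic mathematical program with equilibrium constraints (SMPEC). His aim was to justify designing against an approximate distribution, and in particular against a few scenarios. He obtained qualitative convergence results under strict or strong monotonicity, for models whose upper-level constraints involve the design alone.

Most policy requirements also involve the response of the users. Revenue floors, limits on the traffic entering a zone, and equity or reliability standards are examples. Patriksson closes with three questions that we take up here.

1. Which joint constraints can be relaxed so as to give a stable model, and may the relaxation vanish while the distribution converges?
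2. Does a number of samples linear in the number of design parameters suffice, even if the sampled problem is solved inexactly?
3. Do chance constraints behave well?

The obstacle is that equilibrium flows can be arbitrarily sensitive to tolls. A design may meet a flow constraint on the sample only because it sits in a tiny region where the sampled users happen to cooperate.

### 1.2 Earlier work

Cromvik & Patriksson (2010) extended the stability analysis to stationary points. Burtscheidt *et al.* (2020) proved qualitative stability for stochastic bilevel linear programs, and Royset (2024) constructed stable relaxations of optimistic bilevel problems. The usual sample size estimates for SMPECs (Shapiro & Xu 2008) contain a Lipschitz constant of the implicit objective, which is not bounded over the class of traffic networks. For deterministic games, Wu & Möhring (2023) proved square-root estimates for the sensitivity of the price of anarchy.

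Tolled flows are supergradients of a concave value function, so recent work on nonsmooth stochastic optimization is relevant. Sampled subdifferentials converge graphically (Davis & Drusvyatskiy 2022), but they need not converge uniformly in dimension two or more (Tian & Royset 2025). Our smooth counterexamples adapt Tian and Royset's device of independent bits placed along a line.

The closest result is due to Areces *et al.* (2026b), following Areces *et al.* (2026a). They show that a random linear tilt of a regularized sample problem gives a true residual of order $\sqrt{n/N}$, for convex problems and related variational inequalities. Their result concerns one convex problem or inclusion. We need the global solution of a constrained nonconvex bilevel problem, and we use the tilt as one step. Section 4 proves the form of the estimate that we require, for an arbitrary norm and with additional test functions. No priority is claimed for the tilt or for the residual bound.

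### 1.3 Results

The model and its assumptions are stated in Section 2. The main observation is that the usual design criteria, although discontinuous in the tolls, are Lipschitz functions of the *pair* consisting of the tolls and the mean tolled flows. The constant does not depend on the network. A design can therefore be carried from one distribution to another by making a small toll adjustment that restores its mean flows. This gives the following answers.

- Relaxing the constraints by a multiple of the square root of a transport distance gives stability, and permits the simultaneous limit (Theorem 3).
- With order $n\varepsilon^{-2}\log(1/\varepsilon)$ scenarios, the in-sample performance of *every* design in the prescribed range can be reproduced out of sample, to within $O(\varepsilon)$, by a nearby design (Theorem 6). This solves the constrained problem approximately (Corollary 7), and the order cannot be improved in general (Theorem 9).
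- Chance constraints on total travel time need no more scenarios if flows are unconstrained (Theorem 8). In the presence of mean flow constraints, however, nonlinear dependence on the scenario flows rules out every network-independent bound (Theorem 10).

### 1.4 Outline

Section 2 introduces the traffic model, and Section 3 treats stability. Section 4 contains the probabilistic estimate, which Section 5 applies to discretization. Section 6 proves the negative results, and Section 7 lists open questions.

## 2 An SMPEC traffic model with joint constraints

### 2.1 Traffic equilibrium

Consider a finite network with links $l$, origin–destination (OD) pairs $k$, and nonempty sets $\mathcal R_k$ of simple routes. A design is a pair $(z,x)$. The vector $z$ describes infrastructure and belongs to a subset $\mathcal Z$ of the unit ball of a norm on $\mathbb R^m$, where $m=0$ is allowed. The vector $x\in\mathbb R^n$, $n\ge1$, holds toll parameters, and route $r$ costs $\langle q_r,x\rangle$ in tolls for a fixed $q_r\in\mathbb R^n$. This covers link, cordon and distance charges. We write $|\cdot|$ for the norms on $z$ and $x$, which are arbitrary, and $\|\cdot\|$ for the dual of the toll norm.

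Scenarios $\omega$ belong to a standard Borel space $\Omega$. Each pair $(z,\omega)$ determines an *instance*, consisting of demands $d_k(\omega)\ge0$ and link travel times $t_l(z,\cdot,\omega):\mathbb R_+\to\mathbb R_+$, all measurable in $\omega$. For a demand-feasible route flow $h$ with link flows $v$, put

$$c_r=\sum_{l\in r}t_l(v_l)+\langle q_r,x\rangle,\qquad \pi_k=\min_{r\in\mathcal R_k}c_r,\qquad u=\sum_rh_rq_r,\qquad T=\sum_lv_lt_l(v_l).$$

We call $u$ the *usage*. For link tolls it is the vector of flows on the tolled links. The flow is a Wardrop equilibrium if it uses only cheapest routes, and then

$$T=\sum_kd_k\pi_k-\langle x,u\rangle. \tag{1}$$

Two instances $(d,t)$ and $(d',t')$ are *$\delta$-close* if $e^{-\delta}d_k\le d_k'\le e^\delta d_k$ and $e^{-\delta}t_l\le t_l'\le e^\delta t_l$ for all $k$ and $l$. Let $\varrho\le1$ be a measurable metric on $\Omega$. We assume the following, for some $p\ge1$.

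**(A1)** Each $t_l$ is continuous and nondecreasing, and $s^{-p}t_l(s)$ is nonincreasing for $s>0$.

**(A2)** $\sum_kd_k\le1$, $\|q_r\|\le1$, and $T\le1$ at every equilibrium with $|x|\le2$.

**(A3)** If $\varrho(\omega,\omega')<1$, the instances at $(z,\omega)$ and $(z',\omega')$ are $p\,(|z-z'|+\varrho(\omega,\omega'))$-close.

Assumption (A1) holds for polynomials of degree at most $p$ with nonnegative coefficients, including constants and BPR functions. For bounded data, (A2) fixes the units. The dependence on $z$ in (A3) holds, for example, if $z$ consists of logarithms of capacities, with the maximum norm.

Equilibria are the minimizers in Beckmann's program

$$\Phi(z,x,\omega)=\min_h\Big\{\sum_l\int_0^{v_l}t_l(s)\,ds+\langle x,u\rangle\Big\}.$$

We use some standard facts about it. Equilibrium link times, and hence the costs $\pi(z,x,\omega)$, are unique. The function $\Phi$ is concave and 1-Lipschitz in $x$, and its superdifferential $\partial\Phi$ in $x$ is the set of equilibrium usages. For a distribution $\mathrm P$, write $\mathrm Pf$ for the expectation of $f$, and put $\Phi_{\mathrm P}=\mathrm P\Phi$. Then $\partial\Phi_{\mathrm P}(z,x)$ is the set of means of measurable selections of equilibrium usages (Shapiro *et al.* 2009, Chapter 7).

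A *state* of $\mathrm P$ is a triple $y=(z,x,a)$ with $a\in\partial\Phi_{\mathrm P}(z,x)$. If usages are unique, as with link tolls and strictly increasing travel times, the design determines the state. Otherwise, optimizing over states is the optimistic convention also adopted by Patriksson.

### 2.2 The design problem

The criteria have the form

$$F_j^{\mathrm P}(z,x,a)=\mathrm Pf_j(z,x,\cdot)+g_j(z,x,a),\qquad j=0,\dots,J. \tag{2}$$

**(A4)** For some $L\ge1$ and on the set where $|x|\le2$ and $\|a\|\le1$, each $g_j$ is $L$-Lipschitz, each $f_j$ is measurable in $\omega$ with $|f_j|\le L$, and

$$|f_j(z,x,\omega)-f_j(z',x',\omega')|\le L\Big(|z-z'|+|x-x'|+\varrho(\omega,\omega')+\sum_kd_k(\omega)|\pi_k-\pi_k'|\Big),$$

where $\pi$ and $\pi'$ are the respective equilibrium costs.

This covers Lipschitz investment costs, expected revenue $\langle x,a\rangle$, mean tolled flows and, by (1), expected total travel time. It also covers equity and reliability measures such as the expected excess $\sum_kd_k(\pi_k-b_k)_+$ over standards $b_k\ge0$. The mean of any other linear function of the flows, such as emissions, can be included by adding a coordinate of $x$ that is constrained to be zero. Our approximate solutions may then put a small charge or rebate on it.

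The sampling results use (A3) and (A4) only with $\omega=\omega'$. For them one may take $\varrho$ to be the discrete metric, so that no continuity in $\omega$ is required.

Given a nonempty set $X\subseteq\mathcal Z\times\{|x|\le1\}$, the stochastic network design problem is

$$(\mathrm{SND})_{\mathrm P}\quad\begin{cases}\text{minimize } F_0^{\mathrm P}(y)\text{ over the states }y=(z,x,a)\text{ of }\mathrm P,\\ \text{subject to } (z,x)\in X,\quad F_j^{\mathrm P}(y)\le0,\quad j=1,\dots,J.\end{cases}$$

For $0\le\eta\le1$, a state is *$\eta$-feasible* if its design is within distance $\eta$ of $X$, measured by $|z-z'|+|x-x'|$, and $F_j^{\mathrm P}(y)\le\eta$ for $j\ge1$. Let $\operatorname{val}_\eta(\mathrm P)$ be the infimum of $F_0^{\mathrm P}$ over these states.

Assumptions (A1)–(A4) are in force in Sections 3 and 5. There, $C$ denotes constants that depend only on $p$ and $L$.

## 3 Solution stability

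The first lemma bounds the change in OD costs by the slack in the monotonicity inequality between tolls and usage.

**Lemma 1** (comparison of equilibria) *Consider two $\delta$-close instances, and suppose that $\alpha:=e^{(p+2)\delta}-1\le1$. Let $h$ and $h'$ be equilibria of these instances at tolls $x$ and $x'$, with $|x|,|x'|\le2$. Then*

$$\Gamma:=14\alpha-\langle x-x',u-u'\rangle\ge0,\qquad \sum_kd_k|\pi_k-\pi_k'|\le|x-x'|+15\alpha+4\sqrt{p\Gamma}.$$

*Proof.* Discard OD pairs with zero demand. Put $\tilde h_r=h_r'd_k/d_k'$ for $r\in\mathcal R_k$. This flow is feasible in the first instance. Tildes denote its quantities in that instance under the tolls $x'$.

Link flows $\tilde v_l$ and $v_l'$ agree within a factor $e^\delta$. By (A1), $t_l(\tilde v_l)$ and $t_l'(v_l')$ agree within a factor $e^{(p+1)\delta}$. Since $\langle q_r,x'\rangle+2\ge0$, so do $\tilde c_r+2$ and $c_r'+2$, and hence also $\tilde\pi_k+2$ and $\pi_k'+2$. Moreover,

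$$\sum_rh_r'(c_r'+2)=\sum_kd_k'(\pi_k'+2)\le5.$$

Let $\gamma=\sum_r\tilde h_r\tilde c_r-\sum_kd_k\tilde\pi_k$ be the equilibrium gap of $\tilde h$. The preceding comparisons give

$$\gamma\le5\Big(1+\alpha-\frac1{1+\alpha}\Big)\le10\alpha,\quad \sum_kd_k|\tilde\pi_k-\pi_k'|\le5\alpha,\quad \|\tilde u-u'\|\le\alpha,\quad \tilde T\le2. \tag{3}$$

Add the inequalities $\sum_rc_r(h_r-\tilde h_r)\le0$ and $\sum_r\tilde c_r(\tilde h_r-h_r)\le\gamma$. With $\Delta t_l=t_l(v_l)-t_l(\tilde v_l)$, we obtain

$$0\le E:=\sum_l\Delta t_l\,(v_l-\tilde v_l)\le\gamma-\langle x-x',u-\tilde u\rangle\le\Gamma .$$

For $s>s'\ge0$, (A1) and Bernoulli's inequality give $s\,(t_l(s)-t_l(s'))\le p\,t_l(s)(s-s')$. Thus, with $s_l=\max(v_l,\tilde v_l)$,

$$(s_l\Delta t_l)^2\le p\,s_lt_l(s_l)\,\Delta t_l\,(v_l-\tilde v_l).$$

By the Cauchy–Schwarz inequality, $\sum_ls_l|\Delta t_l|\le\sqrt{p(T+\tilde T)E}\le\sqrt{3p\Gamma}$.

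Let $\gamma_k\ge0$ be the contribution of OD pair $k$ to $\gamma$. Then

$$d_k(\pi_k-\tilde\pi_k)\le\sum_{r\in\mathcal R_k}\tilde h_r(c_r-\tilde c_r)+\gamma_k,\qquad d_k(\tilde\pi_k-\pi_k)\le\sum_{r\in\mathcal R_k}h_r(\tilde c_r-c_r).$$

For each $k$ use an inequality whose left-hand side is nonnegative, and sum. This yields

$$\sum_kd_k|\pi_k-\tilde\pi_k|\le2\sum_ls_l|\Delta t_l|+|x-x'|+\gamma .$$

Together with (3), this proves the claim. □

To restore mean flows we use a proximal step, in the spirit of Minty (1962) and Brøndsted & Rockafellar (1965). Fix a Euclidean norm with $|w|_2\le|w|$, and let $\psi(w)=4|w|^2+4|w|_2^2$. This function is strongly convex and homogeneous of degree two, and

$$s\in\partial\psi(w)\quad\Longrightarrow\quad\langle s,w\rangle\ge8|w|^2,\qquad 8|w|\le\|s\|\le16|w|. \tag{4}$$

Let $W(\mathrm P,\mathrm P')$ be the infimum of $\mathrm E\,\varrho(\omega,\omega')$ over all couplings of $\mathrm P$ and $\mathrm P'$.

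**Lemma 2** (matching of states) *Let $0<\varepsilon\le1/10$ and $W(\mathrm P,\mathrm P')\le\varepsilon^2$. Let $y=(z,x,a)$ be a state of $\mathrm P$ and $y'=(z',x',a')$ a state of $\mathrm P'$. Suppose that, for some $x^\circ$,*

$$|z-z'|\le\varepsilon^2,\quad |x|,|x^\circ|\le\tfrac32,\quad |x-x^\circ|\le\varepsilon,\quad \operatorname{dist}\big(a'-a,\partial\psi(x'-x^\circ)\big)\le3\varepsilon .$$

*Then $|x'|\le2$, and $|x-x'|$, $\|a-a'\|$ and all the differences $|F_j^{\mathrm P}(y)-F_j^{\mathrm P'}(y')|$ are at most $C\varepsilon$.*

*Proof.* Put $w=x'-x^\circ$ and write $a'-a=s+\zeta$, with $s\in\partial\psi(w)$ and $\|\zeta\|\le3\varepsilon$. By (4), $8|w|\le2+3\varepsilon$, so $|x'|\le2$.

Choose a coupling with $\mathrm E\varrho\le2\varepsilon^2$, and selections $u(\omega)$ and $u'(\omega')$ with means $a$ and $a'$. Define

$$\alpha=\min\big\{1,\;e^{p(p+2)(|z-z'|+\varrho)}-1\big\},\qquad\Gamma=14\alpha-\langle x-x',u-u'\rangle .$$

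Then $\mathrm E\alpha\le C\varepsilon^2$. For each pair of scenarios,

$$\Gamma\ge0,\qquad|f_j(z,x,\omega)-f_j(z',x',\omega')|\le C\big(|x-x'|+\alpha+\sqrt\Gamma\big). \tag{5}$$

If $\alpha<1$, this follows from Lemma 1, (A3) and (A4). If $\alpha=1$, it follows from $|\langle x-x',u-u'\rangle|\le8$ and $|f_j|\le L$.

By (4),

$$\langle x'-x,a'-a\rangle=\langle w+x^\circ-x,\;s+\zeta\rangle\ge8|w|^2-19\varepsilon|w|-3\varepsilon^2 .$$

Hence $0\le\mathrm E\Gamma\le C\varepsilon^2+19\varepsilon|w|-8|w|^2$. This forces $|w|\le C\varepsilon$ and then $\mathrm E\Gamma\le C\varepsilon^2$. The bounds on $x-x'$ and $a-a'$ follow from (4). To bound the criteria, take expectations in (5), use $\mathrm E\sqrt\Gamma\le\sqrt{\mathrm E\Gamma}$, and use the Lipschitz property of $g_j$. □

**Theorem 3** (stability with joint constraints) *There is a constant $C_1=C_1(p,L)$ with the following properties.*

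*(a) Suppose that $W(\mathrm P,\mathrm P')\le\varepsilon^2$, with $0<\varepsilon\le1/10$. For every state of $\mathrm P$ with $|x|\le3/2$ there is a state of $\mathrm P'$ with the same $z$ whose tolls, mean usage and criteria differ from it by at most $C_1\varepsilon$.*

*(b) Suppose that $X$ is closed and $(\mathrm{SND})_{\mathrm P}$ is feasible. Let $\eta_i\downarrow0$ and $W(\mathrm P_i,\mathrm P)\le(\eta_i/C_1)^2$. Then $\operatorname{val}_{\eta_i}(\mathrm P_i)\to\operatorname{val}_0(\mathrm P)$. If $y_i$ is $\eta_i$-feasible for $\mathrm P_i$ with objective value at most $\operatorname{val}_{\eta_i}(\mathrm P_i)+\eta_i$, then $\{y_i\}$ has limit points, and each of them solves $(\mathrm{SND})_{\mathrm P}$.*

*Proof.* (a) Let $x'$ minimize the strongly convex function $\psi(\cdot-x)+\langle a,\cdot\rangle-\Phi_{\mathrm P'}(z,\cdot)$. The optimality condition provides $a'\in\partial\Phi_{\mathrm P'}(z,x')$ with $a'-a\in\partial\psi(x'-x)$. Apply Lemma 2 with $x^\circ=x$.

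(b) The construction in (a) also works if $z$ is moved within $\mathcal Z$ by at most $\varepsilon^2$. Since $\partial\Phi_{\mathrm P}(z,\cdot)$ has a closed graph, it follows that a limit of states of $\mathrm P$ is again a state whenever its design lies in $X$. The criteria are continuous by (5).

By (a), $\operatorname{val}_{\eta_i}(\mathrm P_i)\le\operatorname{val}_0(\mathrm P)+\eta_i$ for large $i$. Applying (a) in the other direction, we find states of $\mathrm P$ within $O(\eta_i)$ of $y_i$ that are $2\eta_i$-feasible and have objective values at most $\operatorname{val}_{\eta_i}(\mathrm P_i)+2\eta_i$. These states are bounded, and their limit points are feasible. Both assertions follow. □

The square root in (a) is sharp. Take unit demand and two parallel links. The first has time $1/2$ and toll $x$, and the second has time $1/2+\theta$. Under $\mathrm P$, let $\theta$ be uniform on $[0,1/2]$, and use $\varrho=2|\theta-\theta'|$. All states with $0\le x\le1/2$ satisfy $a+2x=1$. Obtain $\mathrm P'$ by moving the mass of $[1/4-\varepsilon,1/4+\varepsilon]$ to its right endpoint. Then $W\le16\varepsilon^2$, but $\mathrm P'$ has the state $(x,a)=(1/4+\varepsilon,\,1/2+2\varepsilon)$, for which $a+2x=1+4\varepsilon$.

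## 4 Sampled equations with a random right-hand side

Theorem 3 does not settle discretization. Empirical measures converge slowly in $W$ when the uncertainty has high dimension, and the adjustment in part (a) requires the distribution under which the design will operate. We need an adjustment that can be computed from the sample.

Let $\mathrm P_N$ be the empirical measure of $N$ independent draws $\omega_i$ from $\mathrm P$. Let $Z\in\mathbb R^n$ be independent of them, with density $\mu(\zeta)\propto e^{-b\|\zeta\|}$ for some $b>0$. Such perturbations, analysed by a change of variables, also occur in private estimation (Chaudhuri *et al.* 2011).

We use one consequence of hypercontractivity (O'Donnell 2014, Theorem 9.22). If $Q$ is a polynomial of degree at most $n$ in independent uniform signs, then

$$(\mathrm EQ^2)^{1/2}\le e^n\,\mathrm E|Q|. \tag{6}$$

**Theorem 4** (sampling error at the solutions) *Let $G_0$ and $A(\cdot,\omega)$ be $C^1$ maps of $\mathbb R^n$ into itself. Let $A$ and the real functions $\varphi_1,\dots,\varphi_J$ be measurable in $(x,\omega)$, with $\|A\|\le1$ and $|\varphi_j|\le1$. Define*

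$$D(x)=\max\Big\{\|(\mathrm P_N-\mathrm P)A(x,\cdot)\|,\ \max_j|(\mathrm P_N-\mathrm P)\varphi_j(x,\cdot)|\Big\},$$

*and let $S$ be the set of solutions to $G_0(x)+\mathrm P_NA(x,\cdot)=Z$. Then*

$$\mathrm E\sum_{x\in S}e^{ND(x)^2/256}\le(J+1)^2\,e^{6n+96b^2/N}\;\mathrm E|S| .$$

*Proof.* Put $G_N=G_0+\mathrm P_NA$, $G=G_0+\mathrm PA$, $V=|\det\nabla G_N|$ and $H=3n+\log(J+1)$. Conditionally on the sample, the area formula gives

$$\mathrm E_Z\sum_{x\in S}\chi(x)=\int\chi(x)\,\mu(G_N(x))\,V(x)\,dx$$

for every measurable $\chi\ge0$. It therefore suffices to prove, at each fixed $x$, that

$$\mathrm E\big[V\mu(G_N)e^{ND^2/256}\big]\le e^{2H+96b^2/N}\,\mathrm E[V\mu(G_N)]. \tag{7}$$

We have $e^{-bD}\le\mu(G_N)/\mu(G)\le e^{bD}$ and $D\le2$. So (7) is trivial unless $0<\mathrm EV<\infty$, which we now assume.

We first show that weighting by $V$ does little harm to concentration. Let $|\varphi|\le1$ and $\Delta=(\mathrm P_N-\mathrm P)\varphi$. Draw an independent second sample $\omega_i'$. By Jensen's inequality, replacing $\mathrm P\varphi$ by the mean over that sample can only increase $\mathrm E[Ve^{N\Delta^2/32}]$.

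Now interchange $\omega_i$ and $\omega_i'$ according to independent uniform signs $\sigma_i$. This preserves the joint law. Given the two samples, the difference of the means becomes $\Delta_\sigma=N^{-1}\sum_i\sigma_i\delta_i$ with $|\delta_i|\le2$. It is sub-Gaussian with variance proxy $4/N$, so $\mathrm E_\sigma e^{N\Delta_\sigma^2/16}\le\sqrt2$. The entries of $\nabla G_N$ become affine functions of $\sigma$, so its determinant is a polynomial of degree at most $n$. The Cauchy–Schwarz inequality and (6) give

$$\mathrm E\big[Ve^{N\Delta^2/32}\big]\le2^{1/4}e^n\,\mathrm EV. \tag{8}$$

Take a $1/2$-net of the unit sphere of $|\cdot|$ with at most $5^n$ points $w$. Then $D$ is at most twice the largest $|\Delta|$ among the functions $\langle w,A(x,\cdot)\rangle$ and $\varphi_j(x,\cdot)$. Write $\mathrm E_V[\,\cdot\,]=\mathrm E[V\,\cdot\,]/\mathrm EV$. Summing (8), we get

$$\mathrm E_Ve^{ND^2/128}\le2^{1/4}e^n(5^n+J)\le e^H .$$

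Since $bD\le ND^2/256+64b^2/N$, it follows that

$$\mathrm E_V\big[\mu(G_N)e^{ND^2/256}\big]\le\mu(G)\,e^{H+64b^2/N}.$$

Jensen's inequality gives $b\,\mathrm E_VD\le b\sqrt{128H/N}\le H+32b^2/N$, and then

$$\mathrm E_V\,\mu(G_N)\ge\mu(G)\,e^{-H-32b^2/N}.$$

The last two displays imply (7). □

No bound on a derivative appears in Theorem 4, so it passes to nonsmooth limits. The residual estimate in the next result is of the kind obtained by Areces *et al.* (2026b).

**Corollary 5** (tilted convex problems) *Let $\psi_0:\mathbb R^n\to\mathbb R$ be strongly convex. Let $f(x,\omega)$ be convex and 1-Lipschitz in $x$ for $|\cdot|$, and integrable in $\omega$. Let $\varphi_1,\dots,\varphi_J$ be as above and continuous in $x$. For $0<\beta<1$ put*

$$\lambda=n+\log\frac{J+1}\beta,\qquad b=\sqrt{N\lambda},$$

*and let $\hat x$ minimize $\psi_0+\mathrm P_Nf-\langle Z,\cdot\rangle$. With probability at least $1-\beta$, each of*

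$$\|Z\|,\qquad\operatorname{dist}\big(0,\partial\psi_0(\hat x)+\partial(\mathrm Pf)(\hat x)\big),\qquad|(\mathrm P_N-\mathrm P)\varphi_j(\hat x,\cdot)|$$

*is at most $170\sqrt{\lambda/N}$.*

*Proof.* Convolve $\psi_0$ and $f$ in $x$ with smooth probability kernels whose supports shrink to the origin. The resulting functions $\psi^i$ and $f^i$ keep the convexity and Lipschitz constants and converge locally uniformly. Apply Theorem 4 with $G_0=\nabla\psi^i$ and $A=\nabla f^i$. The equation has exactly one solution $x^i$, and $x^i\to\hat x$. Let $D_*$ be the lower limit of the corresponding errors $D(x^i)$. By Fatou's lemma, $\mathrm Ee^{ND_*^2/256}\le e^{102\lambda}$.

The gradient of $\psi^i+\mathrm Pf^i$ at $x^i$ has norm at most $\|Z\|+D(x^i)$. Passing to the limit in the subgradient inequality shows that cluster points of these gradients are subgradients of $\psi_0+\mathrm Pf$ at $\hat x$. Thus the distance in the statement is at most $\|Z\|+D_*$. By continuity, the errors of the $\varphi_j$ at $\hat x$ are at most $D_*$.

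By Markov's inequality, $D_*>166\sqrt{\lambda/N}$ has probability at most $e^{-5\lambda}\le\beta/2$. Since $\mathrm Ee^{b\|Z\|/2}=2^n$, the event $\|Z\|>4\sqrt{\lambda/N}$ has probability at most $2^ne^{-2\lambda}\le\beta/2$. □

## 5 Solution approaches

### 5.1 Discretization followed by recalibration

Fix $0<\varepsilon\le1/10$ and $0<\beta<1$. Before sampling, choose an $\varepsilon^2$-net in $\mathcal Z$ and $\varepsilon$-nets in $\{|x|\le3/2\}$ and $\{\|a\|\le1\}$. By the usual volume bound, their product $\mathcal N$ can be taken to have at most $(4/\varepsilon)^{2(n+m)}$ points. Put

$$\lambda=n+\log\frac{(J+2)|\mathcal N|}\beta,\qquad N\ge\frac{170^2\lambda}{\varepsilon^2}. \tag{9}$$

Draw $N$ scenarios and one vector $Z$, with $b=\sqrt{N\lambda}$. To *recalibrate* a triple $y=(z,x,a)$, round its components to a point $y^\circ=(z^\circ,x^\circ,a^\circ)\in\mathcal N$, and compute

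$$\hat x=\arg\min_{w\in\mathbb R^n}\Big\{\psi(w-x^\circ)+\langle a^\circ-Z,w\rangle-\frac1N\sum_{i=1}^N\Phi(z^\circ,w,\omega_i)\Big\}. \tag{10}$$

The recalibrated design is $(z^\circ,\hat x)$. Problem (10) is strongly convex and uses the same scenarios as the discretized model. Evaluating its objective requires $N$ ordinary traffic assignments.

**Theorem 6** (reproduction of in-sample performance) *There is a constant $K=K(p,L)$ such that, under (9), the following holds with probability at least $1-\beta$. Let $y$ be any state of $\mathrm P_N$, or any state of $\mathrm P$, with $|x|\le3/2$. Its recalibrated design is within $K\varepsilon$ of its design. The recalibrated design has a state $\hat y$ of $\mathrm P$ and a state $\hat y_N$ of $\mathrm P_N$ such that, for all $j$, both $F_j^{\mathrm P}(\hat y)$ and $F_j^{\mathrm P_N}(\hat y_N)$ are within $K\varepsilon$ of the $j$th criterion of $y$ in its own model.*

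*Proof.* For each $y^\circ\in\mathcal N$, apply Corollary 5 with failure probability $\beta/|\mathcal N|$ and

$$\psi_0=\psi(\cdot-x^\circ)+\langle a^\circ,\cdot\rangle,\qquad f=-\Phi(z^\circ,\cdot,\cdot).$$

As test functions take the $J+1$ functions $f_j(z^\circ,\cdot,\cdot)/L$, composed with the radial retraction onto $\{|x|\le2\}$. They are continuous in $x$ by (5). With probability at least $1-\beta$, the conclusions hold with the bound $\varepsilon$ for all $y^\circ$ at once. We work on this event.

The optimality condition of (10), with $\|Z\|\le\varepsilon$, gives a state $\hat y_N=(z^\circ,\hat x,\hat a_N)$ of $\mathrm P_N$. The residual estimate gives a state $\hat y=(z^\circ,\hat x,\hat a)$ of $\mathrm P$. They depend on $y$ only through $y^\circ$, and they satisfy

$$\operatorname{dist}\big(\hat a_N-a^\circ,\partial\psi(\hat x-x^\circ)\big)\le\varepsilon,\qquad\operatorname{dist}\big(\hat a-a^\circ,\partial\psi(\hat x-x^\circ)\big)\le\varepsilon. \tag{11}$$

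Let $y$ round to $y^\circ$. One of the states $\hat y_N$, $\hat y$ belongs to the same distribution as $y$. Apply Lemma 2 to that state and $y$, with the two distributions equal. Their criteria differ by at most $C\varepsilon$, and we have $|\hat x|\le2$ and $|\hat x-x^\circ|\le C\varepsilon$.

By (4) and (11), $\|\hat a-\hat a_N\|\le2\varepsilon+32|\hat x-x^\circ|\le C\varepsilon$. Also $|(\mathrm P_N-\mathrm P)f_j(z^\circ,\hat x,\cdot)|\le L\varepsilon$. Hence the criteria of $\hat y$ and $\hat y_N$ differ by at most $C\varepsilon$ as well. □

The theorem holds for all states simultaneously. It therefore applies to the output of any algorithm for the discretized model, including local methods and heuristics. For global methods it has the following consequence.

**Corollary 7** (solution of the design problem) *Suppose that $(\mathrm{SND})_{\mathrm P}$ is feasible, that $K\varepsilon\le1/2$, and that (9) holds. With probability at least $1-\beta$, the following is true. The discretized model has $K\varepsilon$-feasible states. If $y$ is one of them, with objective value at most $\operatorname{val}_{K\varepsilon}(\mathrm P_N)+\varepsilon$, then $\hat y$ is $2K\varepsilon$-feasible for $\mathrm P$ and*

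$$F_0^{\mathrm P}(\hat y)\le\operatorname{val}_0(\mathrm P)+(2K+1)\varepsilon .$$

*Proof.* Theorem 6, applied to the feasible states of $\mathrm P$, gives $\operatorname{val}_{K\varepsilon}(\mathrm P_N)\le\operatorname{val}_0(\mathrm P)+K\varepsilon$. Now apply it to $y$, whose tolls have norm at most $3/2$. □

After rescaling $\varepsilon$, the number of scenarios that suffices for a small accuracy $\varepsilon$ is

$$O\!\left(\frac{(n+m)\log(1/\varepsilon)+\log((J+2)/\beta)}{\varepsilon^2}\right), \tag{12}$$

with a constant that depends only on $p$ and $L$.

The bilevel subproblem can even be avoided. The proof shows that one of the finitely many states $\hat y_N$ is $K\varepsilon$-feasible with objective value at most $\operatorname{val}_0(\mathrm P)+K\varepsilon$. One may compute all of them, select the best $K\varepsilon$-feasible one, and recalibrate it. This gives the same guarantee from at most $(4/\varepsilon)^{2(n+m)}$ convex programs.

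### 5.2 Reliability constraints

A requirement such as $\mathrm P(T>\tau)\le\alpha_0$ (cf. Sumalee *et al.* 2006) is not of the form (2). It can be treated by lowering all tolls slightly. Discounting is a familiar device in pricing and contract design (Balcan *et al.* 2008; Dütting *et al.* 2021). Lemma 1 shows that it also controls congestion costs.

Let $T^+$ and $T^-$ be the largest and smallest total travel times over all equilibria. Fix $\varepsilon^2$-nets in $\mathcal Z$ and in $\{|x|\le1\}$ whose product has at most $(3/\varepsilon^2)^{n+m}$ points. For a design with $|x|\le1$, let $(z^\circ,x^\circ)$ be the rounding of $(z,(1-\varepsilon)x)$.

**Theorem 8** (travel time reliability) *Let $0<\varepsilon\le1/10$ and $2N\varepsilon^2\ge(n+m)\log(3/\varepsilon^2)+\log(2/\beta)$. With probability at least $1-\beta$, for all designs with $|x|\le1$ and all $\tau$,*

$$\mathrm P\big(T^+(z^\circ,x^\circ,\cdot)>\tau+C\varepsilon\big)\le\mathrm P_N\big(T^-(z,x,\cdot)>\tau\big)+\varepsilon,$$

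*and the same inequality holds with $\mathrm P$ and $\mathrm P_N$ interchanged.*

*Proof.* We claim that $T^+(z^\circ,x^\circ,\omega)\le T^-(z,x,\omega)+C\varepsilon$ for every $\omega$. Since $0\le T\le1$, we may assume that $\varepsilon$ is small in terms of $p$. Apply Lemma 1 to arbitrary equilibria at the two designs, with $\alpha\le C\varepsilon^2$. As $|x-x^\circ-\varepsilon x|\le\varepsilon^2$, the definition of $\Gamma$ gives $\langle x,u-u^\circ\rangle\le C\varepsilon-\Gamma/\varepsilon$. By (1),

$$T^\circ-T\le\sum_kd_k|\pi_k^\circ-\pi_k|+\langle x,u-u^\circ\rangle+|x-x^\circ|\le C\varepsilon+4\sqrt{p\Gamma}-\frac\Gamma\varepsilon\le(C+4p)\varepsilon .$$

This proves the claim. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) states that an empirical distribution function has uniform error above $\varepsilon$ with probability at most $2e^{-2N\varepsilon^2}$. Apply it to $T^+$ at every net point, and combine it with the claim. □

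Thus, if some design meets the standard $(\tau,\alpha_0)$, then some design meets $(\tau+C\varepsilon,\alpha_0+\varepsilon)$ on the sample. Discounting and rounding any such design gives one that truly meets $(\tau+2C\varepsilon,\alpha_0+2\varepsilon)$, whichever equilibrium occurs. Discounting may change mean flows substantially. Theorem 10 shows that this cannot be avoided in general.

## 6 Limits of discretization

In this section $m=0$ and $\varrho$ is the discrete metric. A *method* knows the model, observes $N$ independent scenarios, and returns a design, possibly at random. It *succeeds at accuracy $\varepsilon$* if, for some selection of equilibria, the design is $\varepsilon$-feasible and its objective value exceeds the optimal value by at most $\varepsilon$. All the examples have one OD pair with unit demand, and parallel links whose travel times do not depend on the flow. They satisfy (A1)–(A3) with $p=1$.

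### 6.1 The number of scenarios

**Theorem 9** (lower bound) *Let $n\ge2$ and $0<\varepsilon\le10^{-5}$, and let the toll norm be Euclidean. There is a problem of minimizing expected total travel time over a ball $X$ such that every method that succeeds at accuracy $\varepsilon$ with probability at least $3/4$ under every distribution requires*

$$N\ge\frac{n\log(1/\varepsilon)}{6400\,\varepsilon^2}.$$

*Proof.* In the ball of radius $2/3$ in $\mathbb R^{n-1}$, take a maximal set with pairwise distances greater than $8\sqrt\varepsilon$. Add a positive first coordinate to obtain unit vectors $q_1,\dots,q_M$. These first coordinates exceed $2/3$. By comparing volumes, $M\ge(12\sqrt\varepsilon)^{-(n-1)}$. Hence $M\ge16$ and $\log M\ge(n/8)\log(1/\varepsilon)$.

Let $X$ have centre $x^0=(3/4,0,\dots,0)$ and radius $1/4$. Put

$$s_i=\langle q_i,x^0\rangle-\tfrac14+\varepsilon\in[\tfrac14,\tfrac35],\qquad p_i=\frac1{8s_i}\in[\tfrac15,\tfrac12].$$

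Link $0$ has time $1$ and no toll. Link $i\ge1$ has toll $\langle q_i,x\rangle$. Its time is $1-s_i$ when it is open and $4$ otherwise, and in the latter case it is unused for $|x|\le2$. Under $\mathrm P_0$ the links are open independently, with probabilities $p_i$. Under $\mathrm P_i$, the probability for link $i$ is raised by $8\varepsilon$.

Link $i$ can be used only if $\langle q_i,x^0-x\rangle\ge1/4-\varepsilon$. For $x$ within $\varepsilon$ of $X$, this holds for at most one $i$. Indeed, two such indices would give $|q_i+q_j|\ge2(1-8\varepsilon)$, and so $|q_i-q_j|^2\le64\varepsilon$.

Under $\mathrm P_i$, the design $x^0-q_i/4$ has expected travel time $7/8-8\varepsilon s_i\le7/8-2\varepsilon$. Every $\varepsilon$-feasible design at which link $i$ cannot be used has expected travel time at least $7/8$. A successful method therefore identifies $i$.

The relative entropy of $\mathrm P_i$ with respect to $\mathrm P_0$ is at most $64\varepsilon^2/(p_i(1-p_i))\le400\varepsilon^2$. By Fano's inequality, the probability of identifying a uniformly chosen $i$ is at most $(400N\varepsilon^2+\log2)/\log M$. If this is at least $3/4$, then $400N\varepsilon^2\ge\frac12\log M$. □

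Thus (12) is exact in $n$ and $\varepsilon$, including the logarithm.

### 6.2 The class of criteria

Let $U=\sum_kd_k\pi_k$ be the total user cost, and consider the expectation of a smooth function $\varphi(x,U,u)$. It has the structure (2) if

$$\varphi(x,U,u)=\varphi_0(x,U)+\langle c(x),u\rangle,$$

that is, if $\nabla_u\varphi$ depends on $x$ alone. We show that this structure is necessary. For $|x^0|<1$, let

$$\mathcal D(x^0)=\{(U,u):\|u\|<1,\ 0<U-\langle x^0,u\rangle<1\}.$$

By (1), this is the interior of the range allowed by (A2).

**Theorem 10** (necessity of affine dependence on the flows) *Let $n\ge2$ and let $\varphi$ be $C^1$. Suppose that $\nabla_u\varphi(x^0,\cdot,\cdot)$ is not constant on $\mathcal D(x^0)$ for some $|x^0|<1$. Then there is an $\varepsilon>0$ with the following property. For every $N$ there are a network, a segment $X$, two linear constraints on the mean usage, and a finite family of distributions, such that the problem of minimizing $\mathrm P\varphi$ is feasible for each distribution, but every method fails at accuracy $\varepsilon$ with probability at least $1/2$ for one of them. The two constraints do not depend on $N$.*

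*Proof.* Choose $(U_\sigma,u_\sigma)\in\mathcal D(x^0)$, $\sigma=\pm1$, at which the gradients differ. Choose a vector $e$ that is not orthogonal to their difference, and so short that $(U_\sigma,u_\sigma+we)\in\mathcal D(x^0)$ for $|w|\le2$. The function

$$G(\theta)=\tfrac12\sum_{\sigma=\pm1}\varphi(x^0,U_\sigma,u_\sigma+\sigma\theta e)$$

has $G'(0)\ne0$. Let $\theta_0$ maximize and $\theta_1$ minimize it on $[-1,1]$, and put $\Delta=G(\theta_0)-G(\theta_1)>0$.

*Construction.* Take $e'$ linearly independent of $e$, and write $r=\langle e,x-x^0\rangle$ and $s=\langle e',x-x^0\rangle$. Let $X$ be a segment in the unit ball, starting at $x^0$ and of length at most $\varepsilon$, along which $r=0$ and $s$ increases. Put $M=2^{N+1}$. Let $b_1,\dots,b_M:\mathbb R\to[0,1]$ be smooth functions with maximum $1$ and disjoint supports in the range of $s$ on $X$.

For a scenario $\omega=(\sigma,\xi)\in\{\pm1\}\times\{0,1\}^M$ and a small $\kappa>0$, define

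$$\theta_\xi(s)=\theta_0+(\theta_1-\theta_0)\sum_i\xi_ib_i(s),$$

$$\Psi_\omega(x)=U_\sigma+\langle u_\sigma,x-x^0\rangle+\min_{|w|\le2}\Big\{wr-\kappa s^2+\kappa^2\Big(\frac{w^2}2-w\sigma\theta_\xi(s)\Big)\Big\}.$$

For small $\kappa$, every function in braces is concave in $x$, and hence so is $\Psi_\omega$. The unique minimizer $w$ is the projection of $\sigma\theta_\xi(s)-r/\kappa^2$ onto $[-2,2]$. Thus $\Psi_\omega$ is $C^1$. As $\kappa\to0$ we have, uniformly for $|x|\le2$,

$$\nabla\Psi_\omega=u_\sigma+we+o(1),\qquad\Psi_\omega=U_\sigma+\langle u_\sigma+we,x-x^0\rangle+o(1). \tag{13}$$

In particular, the tangent planes at these points have slopes of norm less than one and intercepts in $(0,1)$.

For each $\omega$ and each point of a finite grid in $\{|x|\le2\}$, create a link whose toll vector is the slope of the tangent plane to $\Psi_\omega$ at that point. Its travel time is the intercept in scenario $\omega$, and $6$ in all other scenarios, where it is then unused for $|x|\le2$. The equilibrium cost $U$ is the minimum of these tangent planes. As the grid is refined, this concave function converges uniformly to $\Psi_\omega$ on the ball. Since $\Psi_\omega$ is $C^1$ and concave, the slopes of the minimizing planes converge uniformly to $\nabla\Psi_\omega$. So (13) describes $(u,U)$ at every equilibrium, with errors that we can make negligible compared with $\varepsilon$.

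Choose $c$ with $\langle c,e\rangle=1$, and impose the two constraints

$$\big|\langle c,\;a-\tfrac12(u_1+u_{-1})\rangle\big|\le\varepsilon .$$

Under $\mathrm P_0$, let $\omega$ be uniform. Let $\mathrm P_i$ be $\mathrm P_0$ conditioned on $\xi_i=1$, for $i=1,\dots,M$.

*Analysis.* The constants in $O(\varepsilon)$ below do not depend on $N$. Under $\mathrm P_i$, a point of $X$ with $b_i(s)=1$ has $w=\sigma\theta_1$. It is feasible, with objective value $G(\theta_1)+O(\varepsilon)$.

At any $\varepsilon$-feasible state, $|x-x^0|\le2\varepsilon$ and $|\mathrm P_iw|\le3\varepsilon$. For fixed $s$, the mean $\mathrm P_iw$ is nonincreasing in $r$, and it equals $-r/\kappa^2$ when $|r|\le\kappa^2$. Hence $|r|/\kappa^2\le3\varepsilon$, and the objective value is $\mathrm P_iG(\theta_\xi(s))+O(\varepsilon)$.

If $s$ is outside the support of $b_i$, then $\theta_\xi(s)=\theta_0$ with probability at least $1/2$. The objective value is then at least $G(\theta_1)+\Delta/2-O(\varepsilon)$. Fix $\varepsilon$ so small that such a design fails. A successful method must then identify $i$.

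Since $\mathrm P_i\le2\mathrm P_0$, the probability of reporting $i$ from $N$ draws of $\mathrm P_i$ is at most $2^N$ times the probability of reporting it under $\mathrm P_0$. The average success probability is therefore at most $2^N/M=1/2$. □

The theorem applies to smoothed probabilities that a tolled flow exceeds a limit. By (1), it also applies to every smooth non-affine function of $T\in(0,1)$, including smoothed reliability measures. Mean flow constraints and travel time reliability can thus each be handled with a network-independent sample, but the two together cannot.

The same networks show that recalibration cannot be omitted from Corollary 7. Fix $\sigma=1$, $\theta_0=0$ and $\theta_1=1$, and let all the bits $\xi_i$ be fair. Maximize $r$ over a small ball around $x^0$, subject to $\langle c,a-u_1\rangle\ge3/4$. This problem has the form (2) and is feasible. For fixed $N$ and large $M$, with probability close to one some bit equals $1$ in every sampled scenario. Every optimal solution to the discretized problem, relaxed or not, then has $r/\kappa^2\ge1/4-o(1)$. Its true value of $\langle c,a-u_1\rangle$ is at most $1/4+o(1)$, so it violates the constraint by nearly $1/2$.

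## 7 Final remarks and future research directions

Under (A1)–(A4), the number of scenarios needed depends on the number of design parameters and not on the size of the network. Joint constraints of the form (2) can be kept, provided that they are slightly relaxed and the solution is recalibrated.

The guarantees are additive, in the units fixed by (A2), and we have not optimized the constants. Feasibility is approximate, also for the constraint $(z,x)\in X$. When usages are not unique, Theorem 6 and Corollary 7 rely on favourable tie-breaking, whereas Theorem 8 does not. The enumeration in Section 5.1 takes exponential time in $n+m$.

Theorem 4 requires neither symmetry nor monotonicity. This suggests extensions to asymmetric travel costs, elastic demands and capacitated communication networks, for which the main missing ingredient is a counterpart of Lemma 1. It would also be useful to know which conditions on the distribution exclude the examples of Theorem 10, and so permit chance constraints on link flows.
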